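# Non-convergence of K-SVD on shift-invariant training data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Ji, Quan and Shen observed numerically that the increments of K-SVD do not tend to zero, and designed a convergent dictionary learning method in response. We prove that non-vanishing increments are typical when the data have a continuous shift symmetry. Take almost any sufficiently large family of signals, and train K-SVD on many randomly shifted noisy copies of them. Near every dictionary satisfying explicit non-degeneracy conditions, each iteration then moves the dictionary by an amount bounded below independently of the sample size. The result covers error-constrained and fixed-sparsity pursuit, with exact or approximate atom updates. We also construct open sets of training data and initial dictionaries for which the increments stay bounded below forever, with no assumption on the iterates.

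## 1. Introduction

Dictionary learning approximates training signals $Y=[y_1,\dots,y_p]\in\mathbb R^{n\times p}$ by a product $DC$. The $m$ columns of $D$, called atoms, have unit norm, and the columns of $C$ are sparse. The standard algorithm is K-SVD [2]. It alternates between coding the signals by orthogonal matching pursuit (OMP) and refitting the atoms by rank-one approximations.

### 1.1. Motivation

Bao, Ji, Quan and Shen [3] proved that a proximal method for $\ell_0$ dictionary learning generates a convergent sequence. Their case against K-SVD rests on an experiment [3, Fig. 1] in which the increments of its coefficients do not decay.

It has been known since [2] that OMP can spoil the monotonicity of K-SVD. This invalidates the obvious convergence argument, but does not show that convergence fails. The observed behavior might be a transient, an effect of the sign ambiguity in the SVD, or a sampling effect that fades with more data. We ask whether K-SVD really fails to converge, and whether such failure is exceptional or typical.

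### 1.2. Main contributions

We study data whose law is invariant under continuous shifts, an idealization of the stationarity of images and sound.

- **Typical data (Theorem 4.1).** For almost every family of clean signals, K-SVD has increments bounded below near every non-degenerate dictionary, even after signs are ignored. For the error-constrained version used in denoising, non-degeneracy is only a linear independence condition. Atoms may be highly coherent and may be shifts of one another. For fixed sparsity we also assume incoherence and exclude shifted copies.
- **Perpetual motion (Theorem 5.1).** There are open sets of data and initial dictionaries for which the lower bound holds at every iteration.

The mechanism is a count of equations. A shift of a fixed point is again a fixed point, so symmetry removes unknowns from the fixed-point equations. For a gradient system, a conservation law removes equally many equations. We prove that OMP has no such law, so the equations are overdetermined. The main difficulty is to exclude hidden dependencies among them without knowing where the fixed points might lie.

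## 2. Related work

**Guarantees near a generating dictionary.** Schnass [17] studied local identifiability for the objective behind K-SVD. Agarwal et al. [1] and Ruetz and Schnass [15] proved recovery results for alternating schemes under sparse generative models. The latter work includes approximate K-SVD with thresholding. See [7] for a recent discussion. These results concern a distinguished generating dictionary, which our data do not have.

**Convergent methods and counterexamples.** The theorem of [3] builds on [5], and applies to our data as to any other. Ravishankar et al. [13] analyze another $\ell_0$ scheme. Specially constructed counterexamples for block descent appear in [12, 4]. We know of no earlier proof that K-SVD fails to converge for typical data from a model, or on an open set of training data.

**Symmetry and genericity.** Drift along group orbits is a classical feature of generic equivariant systems [9, 11] and of non-reciprocal systems in physics [10]. That principle guides our proof. Its usual form allows arbitrary equivariant perturbations of the dynamics, whereas we may perturb only the signals. Our data model is that of heterogeneous multireference alignment [6]. The parameter count in Appendix A follows an idea used by Sontag [19], and Appendix B uses the classical rigidity argument for simplicial polytopes [18].

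## 3. Algorithm and basic analysis

### 3.1. Problem formulation

Let $\mathcal X=\{D\in\mathbb R^{n\times m}:\|d_k\|=1 \text{ for all } k\}$, a manifold of dimension $N=m(n-1)$. The *signed atoms* of $D$ form the set $\mathcal A=\{\pm d_k\}$. Write $P_S$ for the orthogonal projection onto the span of the atoms indexed by $S$, and $P_S^\perp=I-P_S$. We measure increments by
$$\operatorname{dist}(D,D')=\max_k\min_\pm\|d_k\pm d_k'\|.$$

Let $G\subset O(n)$ be a torus of dimension $r\ge1$. Its Lie algebra $\mathfrak g$ has a basis of commuting skew matrices $B_1,\dots,B_r$, and we put $g_t=\exp\sum_\alpha t_\alpha B_\alpha$. The main example is the *translation group*, acting on real trigonometric polynomials with frequencies in $\{-K,\dots,K\}^r$. Here $r=1$ for signals and $r=2$ for images.

Given clean signals $x_1,\dots,x_J$ and a noise level $\sigma>0$, the training signals are independent copies of
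$$y=gx_j+\sigma z. \tag{1}$$
Here $g\in G$ and $j\in\{1,\dots,J\}$ are uniform, $z\sim N(0,I)$, and the three are independent.

**Algorithm 1** (one K-SVD iteration, with sparsity bound $s\ge2$ and tolerance $\epsilon\ge0$).

1. *Sparse coding.* For each signal $y$, start with $S=\emptyset$. While $|S|<s$ and $\|P_S^\perp y\|>\epsilon$, add the index $k\notin S$ maximizing $|\langle d_k,P_S^\perp y\rangle|$, taking the smallest in a tie. Let $c(D,y)$ be the least-squares code on $S$. These codes form $C$. Put $R=Y-DC$.
2. *Dictionary update.* For $k=1,\dots,m$, restrict to the signals that use atom $k$. Let $c^k$ be their coefficients on that atom and let $E=R+d_k(c^k)^\top$. Choose a leading left singular vector $d_k^+$ of $E$. Put $c^{k+}=E^\top d_k^+$, and replace these columns of $R$ by $E-d_k^+(c^{k+})^\top$.

The case $\epsilon>0$ is the error-constrained method of [8], and $\epsilon=0$ gives fixed sparsity. Approximate K-SVD [14] instead takes $d_k^+=Ec^k/\|Ec^k\|$. All our results hold for both updates, and unused atoms may be treated arbitrarily.

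### 3.2. The force on the dictionary

Define the force exerted by one signal, and its sample mean, by
$$f(D,y)=\big(y-Dc(D,y)\big)c(D,y)^\top,\qquad F_p(D)=\frac1p\sum_{i=1}^p f(D,y_i).$$

**Proposition 3.1.** *If $\|Y\|_F,\|C\|_F\le M\sqrt p$, then $\|F_p(D)\|_F\le L\operatorname{dist}(D^+,D)$, where $L$ depends only on $M$ and $m$.*

**Proof.** Put $\Delta=\operatorname{dist}(D^+,D)$ and choose signs so that $\|d_k^+-d_k\|\le\Delta$. Let $R^k$ be the residual after $k$ updates. Suppose inductively that $R^{k-1}-R^0=O(\Delta\sqrt p)$. On the signals that use atom $k$ we have $(R^0)^\top d_k=0$, so
$$c^{k+}-c^k=E^\top(d_k^+-d_k)+(R^{k-1}-R^0)^\top d_k=O(\Delta\sqrt p).$$
Hence $R^k-R^0=O(\Delta\sqrt p)$ as well. One of $Ec^{k+}$ and $Ec^k$ is parallel to $d_k^+$, so $P_{\{k\}}^\perp Ec^k=O(\Delta p)$. This vector equals $R^0c^k+O(\Delta p)$, and $R^0c^k$ is column $k$ of $pF_p(D)$. ∎

Let $\mathcal S$ be the open set of dictionaries in which any $s+1$ atoms are linearly independent. For $D\in\mathcal S$ put
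$$\Phi(D,x)=\mathbb E f(D,gx+\sigma z),\qquad F(D)=\frac1J\sum_j\Phi(D,x_j).$$
Since $f(gD,gy)=gf(D,y)$, we have $F(gD)=gF(D)$.

**Proposition 3.2.** *The function $\Phi$ is real analytic in $x$. It and all its $x$-derivatives are locally Lipschitz on $\mathcal S\times\mathbb R^n$.*

**Proof.** These functions are integrals of $f(D,y)=O(\|y\|^2)$ against averages of Gaussians or their derivatives. This gives analyticity in $x$. For a fixed support, $f$ is quadratic in $y$ with coefficients smooth in $D$.

The support is determined by the signs of $\langle P_T^\perp(d_j\pm d_k),y\rangle$ and $\|P_T^\perp y\|-\epsilon$, where $|T|<s$ and $j\ne k$ lie outside $T$. The linear forms here are nonzero. Replacing $D$ by a nearby $D'$ changes each test by $O(\|D-D'\|\|y\|)$. Thus the supports differ only within that distance of finitely many hyperplanes, cylinders and proper subspaces. This region contributes $O(\|D-D'\|)$ to each integral. ∎

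For a tangent vector $V\in T_D\mathcal X$, define
$$\varphi_V(y)=\langle f(D,y),V\rangle,\qquad H_V(y)=\int_G\varphi_V(gy)\,dg.$$
Let $\partial_V$ denote differentiation in $D$ with the support $S$ held fixed, and let $u_1,u_2,\dots$ be the Gram–Schmidt vectors of the selected atoms. Differentiating the least-squares error gives
$$\varphi_V(y)=\tfrac12\partial_V\|P_Sy\|^2=\sum_q\langle u_q,y\rangle\langle\partial_Vu_q,y\rangle. \tag{2}$$
Invariance of the Gaussian gives
$$\langle\Phi(D,x),V\rangle=\mathbb E H_V(x+\sigma z). \tag{3}$$
If $V=BD$ with $B\in\mathfrak g$, then $\partial_Vu_q=Bu_q$. Between changes of support,
$$\varphi_{BD}(e^{tB}y)=-\tfrac12\tfrac{d}{dt}\|P_Se^{tB}y\|^2. \tag{4}$$

**Remark.** If $S$ were an optimal support of size $s$, then $\|P_Sy\|^2$ would be locally Lipschitz in $y$, and (4) would give $H_{BD}=0$. This is the conservation law of Section 1.2. Under OMP, $\|P_Sy\|^2$ has jumps.

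## 4. Non-convergence of Algorithm 1

Throughout this section and the appendices, $m\ge s+r+2$ and $\kappa=(r+1)(s+r+2)$.

**Definition.** Suppose the atoms of $D$ are distinct up to sign. For $g\in G$, list the atoms of $D$ and $gD$, keeping one representative of any that agree up to sign. Adjoin $B_1a,\dots,B_ra$ for each listed atom $a$.

- $D$ is *regular* if, for every $g$, any $\kappa$ of the resulting vectors are linearly independent.
- For $\epsilon>0$, $D$ is *admissible* if it is regular.
- For $\epsilon=0$, $D$ is *admissible* if it is regular, no $g\ne I$ maps an atom to a signed atom, and $|\langle d_j,d_k\rangle|<1/(2s+2r+1)$ for $j\neq k$.

**Remark.** For the translation group, the irregular dictionaries have codimension at least
$$\lfloor(2K+1)/4\rfloor^r-\kappa-r+1.$$
Indeed, a dependence reads $\sum_kM_kd_k=0$, where $M_k$ is a Fourier multiplier with symbol $P(\omega)+e^{-i\omega\cdot t}P'(\omega)$. The functions $P,P'$ are affine, and we take $P'=0$ if $g_t=I$. By the confluent Vandermonde determinant, a nontrivial symbol of this form cannot vanish on a cube of $4^r$ adjacent frequencies. So some $M_k$ has rank at least $\lfloor(2K+1)/4\rfloor^r$, while the dependence has at most $\kappa+r-1$ parameters. The same bound applies to dictionaries in which some $g\ne I$ maps an atom to a signed atom.

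**Theorem 4.1** [Non-vanishing increments]. *Let $J\ge2m(n-1)$. For Lebesgue-almost every $(x_1,\dots,x_J)$, each compact set of admissible dictionaries has a neighborhood $U$ and a constant $c_0>0$ with the following property. Almost surely under (1), for all sufficiently large $p$, every iteration of Algorithm 1 from any $D\in U$ satisfies*
$$\operatorname{dist}(D^+,D)\ge c_0.$$
*If also $D^+\in U$, then the OMP code matrices $C,C'$ for $D,D^+$ satisfy*
$$\big\||C'|-|C|\big\|_F\ge c_0\sqrt p,$$
*where absolute values are taken entrywise.*

**Corollary 4.2.** *For the same clean signals, the following holds almost surely. Suppose that, for infinitely many $p$, some run of K-SVD on the first $p$ samples converges up to signs to a dictionary $D_p$. Then no accumulation point of $(D_p)$ is admissible.*

**Proof.** See Appendix A.

Both results rest on the next proposition, which says that there are more independent equations than unknowns.

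**Proposition 4.3.** *The admissible dictionaries form a finite union of $G$-invariant $C^1$ manifolds $Z$ with the following property. At every $D\in Z$ there is a subspace $\mathcal V\subset T_D\mathcal X$ with $\dim\mathcal V>\dim Z-r$, such that $H_V$ does not vanish almost everywhere for any nonzero $V\in\mathcal V$.*

**Proof.** See Appendices B and C.

## 5. An explicit example

Theorem 4.1 does not prevent a run from approaching an inadmissible dictionary. In the following example every run from an open set moves forever.

**Theorem 5.1** [Perpetual motion]. *Let $s\ge2$ and $\epsilon>0$. There are a shift-invariant law on $\mathbb R^5$, a dictionary size $m$, a nonempty open set $U\subset\mathcal X$, and $c_0,\zeta>0$ such that the following holds almost surely for all large $p$. For every training set whose columns are within $\zeta$ of the first $p$ samples, every run of K-SVD started in $U$ satisfies*
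$$\operatorname{dist}(D^{(\ell+1)},D^{(\ell)})\ge c_0\qquad\text{for all }\ell.$$

**Proof.** By scaling, take $\epsilon=1/2$. Use trigonometric polynomials of degree at most two, with the normalized $L^2$ inner product and shifts $g_t=e^{tB}$. Put
$$u(\theta)=\frac{1+2\cos\theta+2\cos2\theta}{\sqrt5},\qquad h(\theta)=\tfrac12(1+\sin\theta-\cos\theta)^2.$$
Then $\langle g_tu,y\rangle=y(t)/\sqrt5$. We have $h(0)=h'(0)=0$, and $h\geq 0$ has its unique maximum at $\theta_0=3\pi/4$. Also $u'(\theta_0)\ne0$.

*A signal that pushes the dictionary.* Let $v=Mu+\lambda h$ with $M\gg\lambda>0$. Apply OMP to $v$ using all shifts of $u$ as atoms. It selects $u$, leaving the residual $\lambda h$, and then selects $b=g_{\theta_0}u$. Both choices are unique. The two residual norms are proportional to $\lambda$ and independent of $M$. Choose $\lambda$ so that $\epsilon$ lies strictly between them, and then fix $M$.

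Consider (2) with $\partial_Vu_q=Bu_q$. Its first term vanishes because $\langle Bu,v\rangle=0$. Its second is a positive multiple of
$$\lambda\langle b,h\rangle\langle Bb,v\rangle=\tfrac15\lambda M\,h(\theta_0)u'(\theta_0)\ne0.$$
Call the sum $\tau$. Suppose $\mathcal A$ is close enough to $\pm Gu$ in Hausdorff distance. By continuity, every $y$ near $Gv$ is then coded by two atoms, with bounded coefficients and $\varphi_{BD}(y)/\tau\ge1/2$. Every $y$ near $Gu$ is coded by one atom. The latter choice is optimal, so (4) gives $H_{BD}(u)=0$.

*A trapping region.* Put
$$\mathcal E(D)=1-\int_G\max_k\langle d_k,gu\rangle^2\,dg.$$
At a global minimizer, each atom is the unique best atom on some arc of $Gu$. Otherwise, moving it to a new point of $Gu$ would lower $\mathcal E$. Moreover $\min\mathcal E\to0$ as $m\to\infty$, and the integrand is uniformly Lipschitz. So for a large fixed $m$, every minimizer meets the Hausdorff condition above.

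Near the minimizers, let $M_k(D)$ be the integral of $yy^\top$ over the part of $Gu$ assigned to atom $k$. Ties occur at finitely many points, so $M_k$ is continuous and $\mathcal E$ is $C^1$. The leading eigenvalue of $M_k$ is simple, because the assigned signals are close to $\pm d_k$.

For the uniform law $\mu_0$ on $Gu$, K-SVD replaces $d_k$ by the leading eigenvector of $M_k$, or by $M_kd_k/\|M_kd_k\|$ in the approximate version. This map $T_0$ is continuous up to signs, and strictly decreases $\mathcal E$ at non-critical points. Integrating over the arcs shows that $\mathcal E$ is globally subanalytic, so it has finitely many critical values there [21]. Hence for small $\delta>0$, the set $U=\{\mathcal E<\min\mathcal E+\delta\}$ satisfies $T_0(\overline U)\subset U$.

Consider empirical laws supported in a small fixed neighborhood of $Gu\cup Gv$. If they tend weakly to $\mu_0$, their K-SVD maps tend to $T_0$ uniformly on $\overline U$. Indeed, along any convergent sequence of dictionaries, the limiting tie set is $\mu_0$-null. The signals near $Gv$ contribute a vanishing fraction of bounded columns. Thus $EE^\top/p\to M_k$ and $Ec^k/p\to M_kd_k$. So all such laws sufficiently near $\mu_0$ map $\overline U$ into $U$.

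*Conclusion.* Let $\mu_1$ be uniform on $Gv$, and fix $\eta>0$ so small that $\mu=(1-\eta)\mu_0+\eta\mu_1$ lies inside this neighborhood of $\mu_0$. For empirical laws as above that are close enough to $\mu$, the same continuity argument gives
$$\langle F_p(D),BD\rangle/\tau\ge\eta/4\qquad(D\in\overline U).$$
For small $\zeta$, this almost surely covers all the perturbed samples from $\mu$ once $p$ is large. Every run from $U$ stays in $U$, and Proposition 3.1 bounds its increments below. ∎

## 6. Summary

The non-convergence reported in [3] is a real property of K-SVD. In a shift-invariant model it occurs near all admissible dictionaries for almost all clean signals, and more data do not remove it.

Theorem 4.1 does not exclude limits near inadmissible dictionaries, and gives no numerical value for $c_0$. Patches of a digital image are only approximately invariant under continuous shifts, so we do not claim that this mechanism alone explains the experiment in [3].

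## Appendix A. Proofs of Theorem 4.1 and Corollary 4.2

We first show that, for almost every $X=(x_1,\dots,x_J)$, the force $F$ has no admissible zero.

Fix $Z$, $D_0\in Z$ and $\mathcal V$ as in Proposition 4.3. Take a basis $V_1,\dots,V_v$ of $\mathcal V$ and put
$$\Psi(D,x)=\big(\langle\Phi(D,x),V_i\rangle\big)_{i=1}^v.$$
Gaussian convolution is injective on functions of polynomial growth. So if (3) is constant in $x$, then $H_V$ is almost everywhere constant, and the constant is zero because $H_V(y)=O(\|y\|^2)$. The components of $\Psi(D_0,\cdot)$ are therefore linearly independent modulo constants. Finitely many evaluations witness this, so it persists for $D$ near $D_0$.

By regularity, the orbit of $D_0$ has dimension $r$. Choose a small $C^1$ slice $Z_0\subset Z$ transverse to it, so that $\dim Z_0=\dim Z-r<v$. Countably many sets $GZ_0$ cover $Z$, and the zeros of $F$ are $G$-invariant. It thus suffices to show that the solutions of
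$$\sum_j\Psi(D,x_j)=0,\qquad D\in Z_0, \tag{5}$$
project to a null set of $X$. By Proposition 3.2, we may use the implicit function theorem with Lipschitz dependence on parameters.

*Case 1: the derivative of (5) in $X$ is surjective.* Locally, the solutions form a Lipschitz graph over $\dim Z_0+Jn-v<Jn$ parameters. Their projection is null.

*Case 2: it is not surjective.* Then there is a unit vector $\lambda\in\mathbb R^v$ such that $\psi=\langle\lambda,\Psi(D,\cdot)\rangle$ has zero gradient at every $x_j$. Since $\psi$ is analytic and nonconstant, there are multi-indices $\beta_j$ with
$$\partial^{\beta_j}\psi(x_j)=0,\qquad\nabla\partial^{\beta_j}\psi(x_j)\ne0.$$
For each of the countably many choices of $(\beta_j)$, solve these equations locally for one coordinate of each $x_j$. The triples $(D,\lambda,X)$ then lie in countably many Lipschitz graphs, each over
$$\dim Z_0+(v-1)+J(n-1)<Jn$$
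parameters, because $J\ge2N$. Again the projection is null.

Fix $X$ outside these null sets. A compact admissible set has a compact neighborhood $U\subset\mathcal S$ on which $\|F\|_F$ is bounded below. A semialgebraic family of functions is a VC-subgraph class, and so obeys the uniform strong law of large numbers if it has an integrable envelope [22, Sections 2.4 and 2.6]. Hence $F_p\to F$ uniformly on $U$, almost surely. Proposition 3.1 now gives the first inequality of Theorem 4.1.

For the second, consider
$$\Delta(D,D')=\mathbb E\big\||c(D,y)|-|c(D',y)|\big\|^2,$$
which is continuous on $U\times U$ by dominated convergence. Suppose it vanishes. Given $k$, take an open set of signals near a large multiple of $d_k$ on which both supports are constant and all selected coefficients are nonzero. Since (1) has a positive density, both supports equal some $S\ni k$, and the rows of the pseudoinverses of $D_S$ and $D'_S$ agree up to signs. Hence $d_k'=\pm d_k$.

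So $\Delta$ has a positive lower bound on the pairs with $\operatorname{dist}(D,D')\ge c_0$. The uniform strong law gives the second inequality, after decreasing $c_0$.

Finally, exhaust the open set $\{D\in\mathcal S:F(D)\ne0\}$ by countably many compact sets. The same argument applies to each, and Corollary 4.2 follows. ∎

## Appendix B. Ties in the pursuit

We use two standard facts [21]. A $G$-invariant semialgebraic set is a finite union of $G$-invariant $C^1$ manifolds, obtained by repeatedly removing its top-dimensional smooth part. A semialgebraic relation with nonempty fibers over an open set has a $C^1$ selection on a smaller open set. *Generic* means outside a semialgebraic set of lower dimension.

For $a=\pm d_k$, write $V_a=\pm V_k$, where $V_k$ is column $k$ of $V$.

**Types.** Each atom of a regular dictionary has a finite stabilizer. For every pair of ordered $(r+2)$-tuples of signed indices, count the elements of $G$ that carry the first tuple of atoms to the second. These counts define the *type* of $D$. There are finitely many types, each semialgebraic and $G$-invariant.

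Let $V$ be the velocity of a $C^1$ curve within one type, and suppose $gb_i\in\mathcal A$ for signed atoms $b_0,\dots,b_{r+1}$. Along the curve, the elements carrying one tuple to the other can accumulate only at such elements for $D$. There is at most one near each, since the orbit map of an atom is an immersion. As the count is constant, there is exactly one, and it varies in a $C^1$ manner. Differentiation gives some $B_g\in\mathfrak g$ with
$$g^{-1}V_{gb_i}=V_{b_i}+B_gb_i\qquad\text{for all }i. \tag{6}$$

**Path cones.** Let $\varphi^q_V$ and $H^q_V$ be defined by running $q$ steps of OMP with no tolerance. A sequence of signed choices $a_1,\dots,a_q$ corresponds to the closed cone
$$\langle P_{\{a_1,\dots,a_{i-1}\}}^\perp(a_i-b),y\rangle\ge0,$$
where $i\le q$ and $b$ ranges over the other available signed atoms. Off the hyperplanes defining these *path cones*, $\varphi_V^q$ is a sum of their indicators times quadratic forms. Any $r+1$ normals of one cone involve at most $q+r+1$ atoms, including those of the path.

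**Lemma B.1.** *Suppose $H_V^q=0$ almost everywhere, and either*

1. *$q=1$, $D$ is regular, and $V$ is the velocity of a $C^1$ curve within its type; or*
2. *$q=s$ and $D$ is admissible for $\epsilon=0$.*

*Let $|T|=q-1$, and let $b_0,\dots,b_{r+1}$ be signed atoms with distinct indices outside $T$. Put*
$$p_i=P_T^\perp b_i,\qquad w_i=\frac1{\|p_i\|}\,\partial_V\frac{p_i}{\|p_i\|},\qquad E=\{y:\langle p_0,y\rangle=\dots=\langle p_{r+1},y\rangle\}.$$
*Suppose that at some $y\in E$ the first $q-1$ steps select $T$ without ties, and the maximizers of $\langle\cdot,P_T^\perp y\rangle$ on $\mathcal A$ are exactly the $b_i$. Then there is $B\in\mathfrak g$ such that*
$$w_i-w_0-B(p_i-p_0)\in E^\perp\qquad\text{for all }i. \tag{7}$$

**Proof.** The hypothesis on $y$ holds on an open set $O\subset E$. There the common value $\xi=\langle p_i,y\rangle$ is positive.

By regularity, the entries of the $(r+1)\times r$ matrix $A(y)=(\langle B_\alpha(p_i-p_0),y\rangle)_{i\ge1,\alpha}$ are independent linear forms on $E$. So for generic $y$, the equations
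$$\sum_i\gamma_i=0,\qquad\sum_i\gamma_ip_i\perp\mathfrak gy \tag{8}$$
determine $\gamma\neq0$ up to scale, and every $\gamma_i$ is nonzero.

*Step 1: locating the singularities.* Call $g$ *singular* if $gy$ lies in a path cone whose active normals span a space containing some nonzero $\nu\perp\mathfrak g\,gy$. We can take $\nu$ to be a combination of at most $r+1$ normals. In case 1, call $g$ a *copy* if the maximizers at $gy$ are exactly the $gb_i$. In case 2, only $I$ is called a copy. There are finitely many copies.

We claim that, for generic $y\in O$, every singular $g$ is a copy. Otherwise there is a $C^1$ selection $g(y)$ of singular non-copies on an open subset of $O$, with a fixed set of at most $r+1$ active normals whose span contains $\nu$. Differentiate their equations in a direction $e\in E$ and take the combination defining $\nu$. The derivative of $g(y)$ drops out, leaving $\langle\nu,ge\rangle=0$. Hence
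$$g^{-1}\nu=\sum_i\gamma_ip_i,$$
with $\gamma$ as in (8). This relation involves at most $2(s+r+1)\le\kappa$ atoms, so regularity forces every $gb_i$ to be, up to sign, an atom occurring in $\nu$.

In case 2 this gives $g=I$. In case 1, the atoms occurring in $\nu$ are maximizers at $gy$. The maximum is therefore $\xi$, and all the $gb_i$ attain it. Only finitely many $g$ carry the $b_i$ into $\mathcal A$. For each of them, a further tie is a proper linear condition on $E$, since no other signed atom is an affine combination of the $gb_i$. So $g$ is a copy for generic $y$, a contradiction.

*Step 2: computing the singularity.* Fix such a $y$, and choose a generic vector $e\in\mathbb R^n$, scaled so that $\langle\sum_i\gamma_ip_i,e\rangle=1$. The function $H^q_V$ is continuous wherever the orbit is contained in none of the defining hyperplanes. The remaining points form finitely many proper subspaces. Thus $H^q_V(y+\tau e)=0$ for almost every $\tau$, and
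$$\int\!\!\int_G\chi(\tau)\,\varphi^q_V\big(g(y+\tau e)\big)\,e^{-\mathrm i\omega\tau}\,dg\,d\tau=0. \tag{9}$$
Here $\chi$ is a smooth cutoff of small support with $\chi(0)=1$. We evaluate (9) as $\omega\to\infty$, using a partition of unity on $G$.

Near a non-singular $g$, a basis of the active forms of a cone, together with $\tau$, is part of a coordinate system. In these coordinates the indicator of the cone does not involve $\tau$. Its contribution decays faster than any power of $\omega$.

Near $g=I$, the region where $b_i$ is selected is an orthant in the coordinates
$$\zeta_j=\langle p_i-p_j,g_t(y+\tau e)\rangle\ge0,\qquad j\ne i.$$
The absolute Jacobian at the origin is the same for every $i$, and (8) gives $\partial\tau/\partial\zeta_j=-\gamma_j$ there. For a smooth amplitude $\psi$ of small support, integration by parts in each variable gives
$$\int_{\zeta\ge0}\psi\,e^{-\mathrm i\omega\tau}d\zeta=\frac{\psi(0)}{\prod_{j\ne i}(-\mathrm i\omega\gamma_j)}+O(\omega^{-r-2}).$$
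By (2), the value of the $i$-th piece of $\varphi_V^q$ at $y$ is a common term plus $\xi\langle w_i,y\rangle$. Since $\sum_i\gamma_i=0$, the total coefficient of $\omega^{-r-1}$ is a nonzero multiple of
$$\sum_i\gamma_i\langle w_i,y\rangle. \tag{10}$$
Every other copy has the same local coordinates. By (6), it only replaces $w_i$ by $w_i+B_gb_i$, which leaves (10) unchanged by (8). The contributions add, so (10) is zero.

*Step 3: linear algebra.* Let $w(y)=(\langle w_i-w_0,y\rangle)_{i\geq1}$. We have shown that $\det[A(y)\mid w(y)]$ vanishes on an open subset of $E$, hence on all of $E$. For any $\beta\ne0$, the points where $A$ has rank $r$ are dense in the subspace $\beta^\top A=0$. So $\beta^\top w=0$ on that subspace, and $w(y)\in\operatorname{range}A(y)$ for every $y$.

In particular, $w$ is a linear function of $A$. If the only nonzero column of $A$ is a vector $a$ in position $\alpha$, then $w$ is parallel to $a$. By linearity, $w=\lambda_\alpha a$ with $\lambda_\alpha$ independent of $a$. Thus $w=A\lambda$, which is (7) with $B=\sum_\alpha\lambda_\alpha B_\alpha$. ∎

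**Lemma B.2.** *Let $\epsilon>0$, let $D$ be regular, and let $V$ be the velocity of a $C^1$ curve within its type. If $H_V=0$ almost everywhere, then $V=BD$ for some $B\in\mathfrak g$.*

**Proof.** Since $\operatorname{rank}D\ge r+4$, almost every orbit avoids $\ker D^\top$. When such an orbit is scaled to have norm slightly above $\epsilon$, each of its points is coded by exactly one atom. By homogeneity, $H^1_V=0$ almost everywhere.

By regularity, every $(r+2)$-dimensional face of $\operatorname{conv}\mathcal A$ is a simplex. Apply Lemma B.1 to each of its facets, with $T=\emptyset$ and $w_i=V_{b_i}$. Any two facets share an edge, so regularity shows that they yield the same $B$. Put $W=V-BD$.

Intersecting (7) over the facets containing an edge $ab$ gives $W_b-W_a\in\mathbb R(b-a)$. The three factors of proportionality on a triangle must agree. Thus $W_a=\lambda a+w$ on the vertices of the simplex, for some scalar $\lambda$ and vector $w$.

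Any two $(r+2)$-faces of a polytope are joined by a chain in which consecutive faces share an $(r+1)$-face [16]. So $B,\lambda,w$ are the same throughout. Now $W_{-a}=-W_a$ gives $w=0$, and $W_a\perp a$ gives $\lambda=0$. ∎

**Proof of Proposition 4.3 for $\epsilon=0$.** The coherence bound implies Tropp's condition [20]:
$$\|D_S^\dagger d_j\|_1<1\qquad\text{for }|S|\le s+r+1,\ j\notin S.$$
Consequently, a nonzero vector in the span of $D_S$ attains its largest absolute correlation only on $S$.

Take any $T=\{t_1,\dots,t_{s-1}\}$ and any $b_0,\dots,b_{r+1}$ as in Lemma B.1. Let $e_i\in\operatorname{span}(d_{t_1},\dots,d_{t_i})$ have correlation one with the last of these atoms and zero with the others. Let $e$, in the span of $D_T$ and the $b_i$, have correlation zero with $D_T$ and one with each $b_i$. For large $M$, the signal $e+\sum_iM^{s-i}e_i$ meets the hypothesis of the lemma.

Suppose $H_V=0$ almost everywhere. Apply (7) before and after replacing $b_0$ by $-b_0$. Both tuples contain $b_1,b_2$, so they yield the same $B$. Subtraction shows that each $w_i-Bp_i$ lies in the span of the atoms involved. By regularity, varying the other indices shows that $B=B_T$ depends only on $T$, and that only $b_i$ and the atoms of $T$ are needed in this span.

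For $j\notin T$, write $P_T^\perp d_j=D\beta$ with $\beta$ supported on $S=T\cup\{j\}$ and $\beta_j=1$. Put $\alpha_{T,j}=\|P_T^\perp d_j\|^2$. We have shown that
$$V\beta-\alpha_{T,j}B_TD\beta\in\operatorname{span}D_S. \tag{11}$$
As $j$ ranges over a fixed $S$, the vectors $\beta$ form a basis of $\mathbb R^S$. So for $k\in S$, the column $V_k$ lies in the span of the atoms of $S$ and their images under $\mathf rak g$. Exchanging the other indices of $S$ one at a time, and using $V_k\perp d_k$, gives $V_k=A_kd_k$ with $A_k\in\mathfrak g$. Comparing the $\mathfrak gd_j$ components in (11) now yields
$$A_j=\alpha_{T,j}B_T\qquad(j\notin T).$$

Thus $A_1$ determines $V$, and the kernel of $V\mapsto H_V$ has dimension at most $r$. Fix distinct $T,T'$ avoiding $1$ and $2$. A nonzero kernel requires
$$\alpha_{T,1}\alpha_{T',2}=\alpha_{T',1}\alpha_{T,2}. \tag{12}$$
This is a nontrivial $G$-invariant algebraic condition. For example, it fails if the atoms involved are orthogonal except for one pair $d_1,d_t$ with $t\in T\setminus T'$.

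Stratify separately the admissible dictionaries that satisfy (12) and those that do not. Let $\mathcal V$ be a complement of the kernel. In the first case, $\dim\mathcal V\ge N-r>\dim Z-r$. In the second, $\dim\mathcal V=N$. ∎

## Appendix C. The stopping rule

For $\epsilon>0$, stratify each type into $G$-invariant manifolds $Z$ and take $\mathcal V=T_DZ$. Proposition 4.3 then follows from Lemma B.2 and the next lemma.

**Lemma C.1.** *If $\epsilon>0$, $D$ is regular and $0\ne B\in\mathfrak g$, then $H_{BD}$ does not vanish almost everywhere.*

**Proof.** Let $\rho_q(y)$ be the squared residual after $q$ steps of OMP. Make the tolerance variable by setting
$$\Theta(y,h)=\sum_{q=1}^s\int_G\mathbf 1[\rho_{q-1}(gy)>h]\,\langle u_q,gy\rangle\langle Bu_q,gy\rangle\,dg, \tag{13}$$
where $u_q$ is computed at $gy$. Then $H_{BD}(\lambda y)=\lambda^2\Theta(y,\epsilon^2/\lambda^2)$ for $\lambda>0$.

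Fix an atom $d$, and put
$$L=(\mathfrak gd)^\perp,\qquad\Gamma=\{g\in G:gd\in\mathcal A\}.$$
The set $\Gamma$ is finite, and $L$ is transverse to the orbits near $d$. Suppose the lemma fails. By Fubini's theorem and invariance, $\Theta(y,\cdot)=0$ almost everywhere for almost every $y\in L$ near $d$. We examine it near
$$h_*=\|y\|^2-\langle d,y\rangle^2>0.$$

*Step 1: the first two terms.* The term $q=1$ is constant near $h_*$. For $y\in L$ close to $d$, the function $g\mapsto\rho_1(gy)$ attains its minimum $h_*$ exactly on $\Gamma$. Near each $g\in\Gamma$, it is the same function $\|y\|^2-\langle d,g_ty\rangle^2$, and its Hessian is positive definite.

For generic $y\in L$, the second signed choice is unique in each dictionary $g^{-1}D$ with $g\in\Gamma$. Let $u_g$ be the normalized projection of that choice onto $d^\perp$, and put
$$Q(y)=\sum_{g\in\Gamma}\langle u_g,y\rangle\langle Bu_g,y\rangle.$$
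The term $q=2$ is constant for $h<h_*$. As $h\downarrow h_*$, it differs from that constant by
$$-\big(aQ(y)+o(1)\big)(h-h_*)^{r/2},\qquad a>0. \tag{14}$$

*Step 2: the other terms are smooth at $h_*$ for generic $y$.* Split a term with $q\ge3$ into path cones, and let $S$ consist of the first $q-1$ choices of one path. Consider a point $gy$ of its cone with $\|P_S^\perp gy\|^2=h_*$. Necessarily $g\notin\Gamma$, since on $\Gamma$ the second step lowers the squared residual strictly below $h_*$.

Suppose that a basis of the active forms, together with $\|P_Sgy\|^2$, defines a submersion on $G$ at each such point. Then these functions can be used as coordinates, and a partition of unity shows that the integral is smooth in $h$.

If the submersion condition fails, there is $(\beta,\nu)\ne0$, with $\nu$ a combination of at most $r+1$ active normals, such that
$$\beta P_Sgy+\nu\perp\mathfrak g\,gy.$$
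Suppose this happens for an open set of $y\in L$, and take a $C^1$ selection $g(y)$. Differentiating the active equations and the identity $\|P_Sgy\|^2=\langle d,y\rangle^2$ gives
$$\langle\beta P_Sgy+\nu,ge\rangle=\beta\langle d,y\rangle\langle d,e\rangle\qquad(e\in L).$$
Both sides also vanish for $e\in\mathfrak gy$, and $L+\mathfrak gy=\mathbb R^n$. Hence
$$\beta P_Sgy+\nu=\beta\langle d,y\rangle gd.$$
This forces $\beta\ne0$, so $gd$ lies in the span of at most $s+r+1$ atoms. Regularity gives $g\in\Gamma$, a contradiction.

The sum of the terms with $q\ge3$ is therefore smooth at $h_*$. Since $\Theta(y,\cdot)=0$, this sum is constant to the left of $h_*$, so all its derivatives vanish at $h_*$. By (14), $Q(y)=0$.

*Step 3: shifted copies cannot cancel.* Divide $L$ into open polyhedral chambers on which all the second choices are constant. These choices depend only on the direction of $y-\langle d,y\rangle d$, so every chamber meets every neighborhood of $d$. The quadratic form representing $Q$ on each chamber must therefore vanish on all of $L$.

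For $g=I$, the signed second choice is not constant. Cross, at a generic point, a wall where it changes from $b$ to $b'$. The common correlation there is positive, since by regularity all correlations can vanish together only in codimension at least two. In particular $b'\ne-b$.

Suppose the choice for another $g\in\Gamma$ changes from $\tilde b$ to $\tilde b'$ across the same wall. Then $\tilde b-\tilde b'$ is proportional to $b-b'$ modulo $\mathbb Rd+\mathfrak gd$. Regularity shows that the two pairs agree up to order and a common sign. Positivity of the correlations fixes the sign, and the direction of crossing fixes the order.

The difference between the two quadratic forms is thus a nonzero multiple of
$$\langle u,y\rangle\langle Bu,y\rangle-\langle u',y\rangle\langle Bu',y\rangle,$$
where $u,u'$ are the normalized projections of $b,b'$ onto $d^\perp$. By regularity, $u,u',Bu,Bu'$ are linearly independent modulo $\mathfrak gd$. So this form is nonzero on $L$, a contradiction. ∎
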